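\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Var}{Var}

\newtheorem{Theo}{Theorem}
\newtheorem{Def}{Definition}
\newtheorem{Coro}{Corollary}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}

\begin{document}

\title{Estimating skeletons of high-dimensional directed acyclic graphs
under arbitrary low-rank contamination}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the estimation of the skeleton of a Gaussian directed acyclic graph
(DAG) on $p$ nodes when an arbitrary matrix of rank $r$ has been added to the
$n$ observations. The added matrix may have any size and pattern and may
depend on the data. This covers $r$ hidden variables acting linearly on any
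number of nodes, selection on $r$ linear scores, batch effects and outliers.
The clean distribution is assumed to have bounded degree, a well-conditioned
correlation matrix, and low-order partial correlations of adjacent nodes
bounded away from zero. We prove that a semidefinite program, followed by a
variant of the PC-algorithm, recovers the skeleton up to $O(r)$ edges in
polynomial time once $n$ exceeds a constant times $(r+1)\log(np)$. The number
of errors does not grow with $p$, and its order cannot be improved at any
sample size. The semidefinite program needs only a bound $\kappa$ on the
largest eigenvalue of the clean correlation matrix. For
$n\gtrsim(r+1)\log(np)/\delta^2$ it estimates all correlations to accuracy
$\delta$ outside $O(\kappa r/\delta)$ variables, and this count is optimal in
all three parameters. A lower bound for statistics of low coordinate degree
suggests that efficient methods need $n\gtrsim r/\delta^2$, whereas exhaustive
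search does not.
\end{abstract}

\section{Introduction}

A directed acyclic graph (DAG) describes which variables of a system act
directly on which others. The PC-algorithm \cite{sgs} estimates its skeleton
by testing conditional independencies. Kalisch and B\"uhlmann \cite{kb} showed
that this succeeds for sparse Gaussian DAGs even if the number of nodes $p$ far
exceeds the sample size $n$, provided that the non-zero partial correlations
are not too small. Their theorem is about an i.i.d.\ sample from the DAG model.
With thousands of variables this is a fragile premise. One unrecorded common
cause makes all of its children look adjacent, and a batch effect or a few
wild observations can change every sample correlation.

There are two main ways to deal with hidden variables. The FCI-algorithm and
its relatives \cite{sgs,cmkr} allow any hidden structure. However, their target
graph joins all children of a hidden variable, and the high-dimensional theory
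needs this graph to be sparse. The second approach assumes that there are few
hidden variables and removes their effect. The sparse plus low-rank
decomposition of \cite{cpw}, applied to DAGs in \cite{fnm,yh}, needs an
identifiability condition such as incoherence, and a sample size of at least
the order of $p$. Removal of principal components \cite{flm,wfo,aspu} needs
strong and widespread confounding. The method of \cite{rsvp} works for $p\gg n$
and over a wide range of strengths, but its error bound is small only if the
loadings are spread out or weak. A hidden variable with a thousand children
among a million nodes can thus be too large for the first approach and too
small for the second. Moreover, all these conditions concern variables that
nobody has observed.

We ask here how much of the graph can be learned if nothing is assumed about
the disturbance except its rank. We observe $Y=X+L$, where $X$ is the clean
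$n\times p$ data matrix and $L$ is any matrix of rank at most $r$, possibly
chosen after looking at $X$. Exact recovery is then impossible, since a hidden
variable with two children imitates an edge. We prove that, up to a constant
factor, this is all the damage that can be done. If the clean model has bounded
degree, is well conditioned and is strongly faithful on its edges, then the
skeleton can be found up to $O(r)$ edges, in polynomial time, for $r$ as large
as a constant times $n/\log(np)$. We are not aware of an earlier bound that is
free of $p$ and holds for $p\gg n$ without conditions on the loadings, even for
a single Gaussian confounder independent of $X$.

The main step does not involve graphs. One semidefinite program, which is not
told $r$ or the variances, estimates the clean correlation matrix entrywise
outside a set of variables of minimax-optimal size. It builds on several known
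ideas. Deconfounding by a linear transformation of the observations is studied
in \cite{cbm,rsvp}, where the transformation is a function of the singular
values. In robust statistics one downweights as few observations as possible
until a spectral certificate holds \cite{dkk,scv,bdls}. Our program replaces
these weights by a full matrix. Its certificate is a self-normalized form of
the dual of the relaxation for sparse principal components \cite{dasp,br}.

\section{The skeleton of a DAG from contaminated data}

\subsection{Definitions and preliminaries}

Let $G$ be a DAG on the nodes $V=\{1,\ldots,p\}$, and let $pa(j)$ be the set of
parents of $j$. The skeleton of $G$ is the set of its adjacent pairs. A triple
$i,k,j$ is unshielded if $k$ is adjacent to $i$ and $j$ while $i$ and $j$ are
not adjacent. It is a v-structure if, in addition, $i\to k\leftarrow j$. The
clean distribution is $\mathcal N(0,\Sigma)$, with correlation matrix $R$ and
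partial correlations $\rho_{i,j|S}$. It is Markov with respect to $G$ if it is
the law of the solution of
\begin{equation}\label{sem}
x=Bx+\xi ,
\end{equation}
where $B_{ji}=0$ unless $i\in pa(j)$, and $\xi$ has independent centered
Gaussian coordinates with positive variances.

We write $X_j$ for the $j$th column of $X$, $|\cdot|$ for the Euclidean norm,
and $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms. The
relation $A\preceq A'$ means that $A'-A$ is positive semidefinite. A statement
about pairs or triples of nodes holds \emph{outside} $E\subseteq V$ if it holds
whenever none of the nodes is in $E$.

Many violations of the sampling model have low rank.

\begin{Proposition}\label{prop:models}
In each of the following cases there is, possibly on a larger probability
space, a matrix $X$ with i.i.d.\ rows from (\ref{sem}) such that
$\rank(Y-X)\le r$.
\begin{enumerate}
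\item[(a)] (Hidden variables) The rows of $Y$ solve
$y_t=By_t+\Lambda h_t+\xi_t$, where the $\xi_t$ are i.i.d.\ copies of $\xi$,
$\Lambda$ is any $p\times r$ matrix, and $h_1,\ldots,h_n$ are any random
vectors.
\item[(b)] (Outliers and batches) In a sample from (\ref{sem}), either $r$ rows
or $r$ columns are overwritten, or each of $r$ groups of rows is shifted by its
own vector.
\item[(c)] (Selection) Units are drawn from (\ref{sem}) and kept,
independently, with a probability that depends only on $r$ fixed linear forms
of $x$. The rows of $Y$ are the first $n$ units kept.
\end{enumerate}
\end{Proposition}

All proofs are in section \ref{sec.proofs}. In (a), the $h_t$ may be
heavy-tailed or serially dependent. They may also be nonlinear functions of the
observed variables, so hidden mediators and feedback through hidden nodes are
included. The graph $G$ then describes the direct effects among the observed
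variables. When several disturbances occur together, their ranks add. For
example, an observed hub with an arbitrary mechanism and arbitrarily many linear
effects costs rank two, by (a) and (b), if it is regarded as an isolated node
of $G$.

\subsection{The filtered PC-algorithm}

\subsubsection{Filtering the data}

For $p\gg n$ the sample correlation matrix of $X$ has very large eigenvalues.
It is nevertheless entrywise close to a matrix, namely $R$, whose eigenvalues
may be moderate. We use this property to recognize clean data.

\begin{Def}
A positive semidefinite matrix $\Gamma$ is $(\kappa,\tau)$-diffuse if there is a
symmetric matrix $D$ with
\[
\Gamma\preceq\kappa\diag(\Gamma)+D,\qquad
|D_{ij}|\le\tau\sqrt{\Gamma_{ii}\Gamma_{jj}}\quad\mbox{for all }i,j .
\]
\end{Def}

The definition is invariant under rescaling of the variables. Let $\kappa\ge1$
be an upper bound for $\|R\|$. Let $\eps>0$ be a lower bound, however crude, for
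the variances $\Sigma_{jj}$. From now on,
\[
\tau=8\sqrt{\log(np)/n}.
\]

\begin{center}\textbf{The filter}\end{center}
\begin{enumerate}
\item For symmetric $Q\in\R^{n\times n}$ put $\Gamma(Q)=Y^TQY+\eps I$. Consider
the program
\begin{equation}\label{sdp}
\mbox{maximize }\tr Q\quad\mbox{subject to}\quad 0\preceq Q\preceq I,\quad
\Gamma(Q)\mbox{ is }(27\kappa,6\tau)\mbox{-diffuse}.
\end{equation}
Let $\hat Q$ be any feasible point whose trace is within $1/n$ of the maximum.
\item Return $\hat R$, the matrix $\Gamma(\hat Q)$ rescaled to unit diagonal.
\end{enumerate}

The filter discards as little of the sample space $\R^n$ as it must to make the
data look clean. It does not try to estimate $L$ or its rank. The term $\eps I$
makes $\hat R$ positive definite and gives the program a strictly feasible
point.

\begin{Proposition}\label{prop:sdp}
Let $\tau\le1$. Then (\ref{sdp}) is a semidefinite program, and $\hat Q$ can be
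computed in a number of operations polynomial in $n$, $p$ and
$\log(2+\|Y\|^2/\eps)$.
\end{Proposition}

\subsubsection{Testing and pruning}

Some rows of $\hat R$ will be wrong, and we will not know which. One such
variable could enter the conditioning sets of many pairs and so destroy many
edges. We prevent this by a pruning step after the marginal tests. Let
$\hat\rho_{i,j|S}$ be the partial correlations computed from $\hat R$. The
algorithm uses a degree bound $q$ and a signal level $0<c\le1$, and we put
$\Delta=8\kappa/c^2$.

\begin{center}\textbf{The filtered PC-algorithm}\end{center}
\begin{enumerate}
\item Compute $\hat R$. Join $i\neq j$ if $|\hat R_{ij}|>c/2$. For all other
pairs, record the empty set as separating set.
\item Give every node load $0$. While some node $v$ has current degree
$\deg(v)>2\Delta$, add $1$ to the load of $v$ and $1/\deg(v)$ to the load of
each of its neighbors, and then delete all edges at nodes with load at least
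$1$.
\item For $\ell=1,\ldots,q$, go through all ordered pairs $i,j$ that are
currently adjacent and all sets $S\not\ni j$ of $\ell$ current neighbors of
$i$. If $|\hat\rho_{i,j|S}|\le c/2$, delete the edge and record $S$.
\item Return the remaining graph. Mark an unshielded triple $i,k,j$ as a
v-structure if $k$ is not in the set recorded for $i,j$.
\end{enumerate}

Apart from the filter and step 2, this is the PC-algorithm of \cite{sgs}
stopped at level $q$. It performs at most $p^2+p(2\Delta)^{q+1}$ tests,
whatever the data are.

\section{Recovery of high-dimensional skeletons}\label{sec.main}

The theorems in this section are non-asymptotic, so all parameters may depend on
$n$. We use the following assumptions.
\begin{enumerate}
\item[(B1)] The rows of $X$ are i.i.d.\ $\mathcal N(0,\Sigma)$, with
$\|R\|\le\kappa$ and $\min_j\Sigma_{jj}\ge\eps$.
\item[(B2)] The observed matrix satisfies $\rank(Y-X)\le r$, for an integer
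$r\ge0$.
\item[(B3)] The distribution $\mathcal N(0,\Sigma)$ is Markov with respect to a
DAG $G$ of maximal degree at most $q$. All principal submatrices of $R$ of size
at most $q+2$ have smallest eigenvalue at least $\nu>0$.
\item[(B4)] If $i$ and $j$ are adjacent and $|S|\le q$, then
$|\rho_{i,j|S}|\ge c$.
\item[(B5)] Let $i,k,j$ be unshielded and $|S|\le q$. Then
$|\rho_{i,j|S}|\ge c$ if the triple is a v-structure and $k\in S$, and also if
it is not a v-structure and $k\notin S$.
\end{enumerate}
Only (B2) concerns the contamination. Conditions (B4) and (B5) are quantitative
forms of adjacency- and orientation-faithfulness \cite{rsz}. They are
restrictive \cite{urby}, but weaker than the strong faithfulness assumed in
\cite{kb}. The bound on $\|R\|$ has no counterpart in \cite{kb}. It separates
the dependence that belongs to the clean model from the dependence to be
removed, and Theorem \ref{theo:lower} shows that it is needed for estimating
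$R$.

\begin{Theo}\label{theo:cor}
Assume (B1) and (B2). With probability at least $1-1/n$, the following holds for
every $\delta$ with $70\,\tau\sqrt{r+1}\le\delta\le1$. There is a set
$E\subseteq V$ such that
\begin{equation}\label{goal}
|E|\le250\,\kappa r/\delta\qquad\mbox{and}\qquad
|\hat R_{ij}-R_{ij}|\le\delta\quad\mbox{for all }i,j\notin E .
\end{equation}
\end{Theo}

\begin{Theo}\label{theo:skel}
There is an absolute constant $C$ with the following property. Assume
(B1)--(B4) and
\begin{equation}\label{size}
n\ge C\,\frac{(q+1)^2}{\nu^2}\,\frac{(r+1)\log(np)}{c^2}.
\end{equation}
Then, with probability at least $1-1/n$, the filtered PC-algorithm returns the
skeleton of $G$ outside a set $E^*$ with
\[
|E^*|\le C\,\frac{\kappa^2(q+1)^2}{\nu c^3}\;r .
\]
In total, at most $(2\Delta+q)|E^*|$ edges are false or missing. If (B5) holds as
well, the v-structures outside $E^*$ are also correct.
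\end{Theo}

In both theorems the event of high probability depends on $X$ alone. On it, the
conclusions hold simultaneously for all contaminations of rank at most $r$. For
$r=0$ the exceptional sets are empty.

The setting of \cite{kb} is as follows: the distribution is Gaussian and
faithful to $G$, $p=O(n^a)$, and all non-zero partial correlations have absolute
value in $[c_n,M]$, with $M<1$ fixed and $c_n^{-1}=O(n^d)$.

\begin{Coro}\label{coro}
In this setting, assume that the degree is bounded, that (B1) holds with bounded
$\kappa$, and that (B2) holds with $r=r_n$. With probability tending to one, the
filtered PC-algorithm with $c=c_n$ has the following properties.
\begin{enumerate}
\item[(a)] If $r_n=O(n^{1-b})$ with $2d<b\le1$, the skeleton and the
v-structures are correct outside $O(r_nc_n^{-3})$ nodes.
\item[(b)] If $c_n$ is constant and $r_n=o(n/\log n)$, then $O(r_n)$ edges are
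false or missing.
\end{enumerate}
\end{Coro}

If $G$ has of the order of $p$ edges, (b) says that the true positive rate and
the true discovery rate are both $1-O(r_n/p)$.

\medskip\noindent
\textbf{Remark 1.} Let one standard Gaussian variable be added to $k$ of the
observed variables, with $1\ll k\le p/n$. The bound in \cite[Theorem 6]{rsvp}
contains the term $\min(p/n,\gamma_u)\rho_2^2$, where $\gamma_u=k$ is the
strength of the factor and $\rho_2^2=1/k$ is its largest leverage. This term
equals one, so the bound gives no information. Theorem \ref{theo:cor} loses
$O(\kappa/\delta)$ variables, for all $k$ and $p$.

\medskip\noindent
\textbf{Remark 2.} The value of $\kappa$ does not enter the required sample
size. Choosing it too large only increases the bounds on the exceptional sets
and on the number of tests. Gaussianity and independence of the rows are used in
Theorem \ref{theo:cor} only through Lemma \ref{lem:conc}, an entrywise bound for
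the clean sample correlations and variances.

\medskip\noindent
\textbf{Remark 3.} Directions obtained by propagating v-structures cannot be made
robust. Let $x_1,\ldots,x_m$ be a stationary Gaussian autoregression with
coefficient $1/2$. Split the innovation of $x_2$ into two i.i.d.\ summands, and
observe one of them as $x_0$. The DAG consists of $1\to2\to\cdots\to m$ and
$0\to2$, and it is alone in its equivalence class. Now overwrite column $0$ by
independent noise, which is a change of rank one. As the autoregression is
reversible, data with the same law arise from the mirror image of the model, in
which all $m-1$ edges of the chain point the other way. This is why we aim at
the skeleton and the v-structures.

\section{Examples showing the limits}\label{sec.lower}

\subsection{The number of exceptional nodes}

The size of $E$ in Theorem \ref{theo:cor} is optimal up to an absolute constant.
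The size of $E^*$ in Theorem \ref{theo:skel} is optimal as a function of $r$.

\begin{Theo}\label{theo:lower}
Let $n\ge1$, $r\ge1$ and $\kappa\ge2$.
\begin{enumerate}
\item[(a)] Let $0<\delta\le1/4$ and $p\ge\kappa r/\delta$. For every estimator of
$R$ there is a model satisfying (B1) and (B2) in which, with probability at
least $1/2$, every set outside which all errors are at most $\delta$ has at
least $\kappa r/(24\delta)$ elements.
\item[(b)] Let $q\ge1$, $c\le1/2$, $\nu\le1/2$ and $p\ge2r$. For every estimator
of the skeleton there is a model satisfying (B1)--(B5) in which, with
probability at least $1/2$, every set outside which the estimate is correct has
at least $r/2$ elements.
\end{enumerate}
\end{Theo}

\subsection{The rank that can be tolerated}

Rank $n$ suffices to erase the data. Hence, for fixed $q$, $\nu$ and $c$, the
rank allowed by (\ref{size}) is optimal up to the logarithm. For weak signals,
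(\ref{size}) needs $r$ to be smaller than $nc^2$. This restriction is not an
information-theoretic one.

\begin{Proposition}\label{prop:search}
Assume (B1) and (B2) with known $r\ge1$, and put
$\eta=(12r+36\kappa\log(np))/n$. There is an estimator, defined by exhaustive
search, which with probability at least $1-2/n$ satisfies (\ref{goal}) for all
$\delta$ with $16\eta+4\tau\le\delta\le1$.
\end{Proposition}

The proof of Theorem \ref{theo:skel} uses only (\ref{goal}). For fixed $q$, $\nu$
and $\kappa$, its conclusion is therefore attainable as soon as $r\ll nc$ and
$\log(np)\ll nc^2$.

The next result indicates that the range $nc^2\ll r\ll nc$ is computationally
hard. A statistic has \emph{coordinate degree} at most $K$ if it is a finite sum
of functions, each of which depends on at most $K$ columns of $Y$
\cite{hopkins,kunisky}. Examples are polynomials of degree $K$ and sums of
functions of sample partial correlations of order at most $K-2$. Let $P_0$ be
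the law under which $Y$ has i.i.d.\ standard Gaussian entries, so that there are
no edges and no contamination.

\begin{Theo}\label{theo:degree}
Let $p$ be even, $0<c\le1/2$, $0<\gamma<1/2$ and
\[
1\le K\le\min\left\{\frac{\gamma r}{16\,nc^2},\ \frac{n}{\log p}\right\}.
\]
There is a mixture $P_1$ of models satisfying (B1)--(B5), with $q=1$, $\kappa=2$
and $\nu=\eps=1/2$, which has the following properties. The graph $G$ consists
of a Binomial$(p/2,\,p^{-1/2-\gamma})$ number of disjoint edges. Every statistic
$f$ of coordinate degree at most $K$ with summands in $L^2(P_0)$ satisfies
\[
(\EE_{P_1}f-\EE_{P_0}f)^2\le2p^{-\gamma}\Var_{P_0}(f).
\]
\end{Theo}

Any estimator with $o(p^{1/2-\gamma})$ exceptional nodes distinguishes $P_1$ from
$P_0$. Now let $c=n^{-d}$ with $d<1/2$, $r\asymp n^{1-b}$, and $p\asymp n^a$ with
$a$ large. Our algorithm distinguishes the two laws if $b>2d$, and exhaustive
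search does so if $b>d$. If $b<2d$, no statistic whose coordinate degree is a
small power of $n$ separates their means by even one null standard deviation.
This is a statement about a class of statistics. It is evidence for, and not a
proof of, a lower bound for all polynomial-time algorithms.

\section{Conclusions}

For well-conditioned Gaussian DAGs of bounded degree that are strongly faithful
on their edges, each linearly acting hidden variable costs a bounded number of
edges, provided that there are at most a small multiple of $n/\log(np)$ of them.
It does not matter how strong the variable is, how many children it has, or how
it depends on the rest of the system. The same procedure handles selection,
batches and outliers without being told which of them is present.

Some questions remain. We do not know the optimal dependence on $c$, $q$ and
$\nu$ in Theorem \ref{theo:skel}. For growing degree, (\ref{size}) asks for more
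observations than \cite{kb} needs for clean data. We have not optimized the
constants or studied the method numerically, and large problems would call for
a specialized solver for (\ref{sdp}).

\section{Proofs}\label{sec.proofs}

\subsection{Proof of Proposition \ref{prop:models}}

In (a), put $x_t=(I-B)^{-1}\xi_t$. All differences $y_t-x_t$ lie in the column
space of $(I-B)^{-1}\Lambda$. Case (b) is immediate. In (c), let $w\in\R^r$ be
the vector of linear forms, and write $x=x'+Aw$ with $A$ a fixed matrix and $x'$
independent of $w$. Selection does not change the law of $x'$. So
$y_t=x'_t+Aw_t$, where the $x'_t$ are i.i.d.\ copies of $x'$. Put
$x_t=x'_t+A\tilde w_t$, with fresh independent copies $\tilde w_t$ of the
unselected $w$.\hfill$\Box$

\subsection{Proof of Proposition \ref{prop:sdp}}

The matrix $\Gamma=\Gamma(Q)$ is affine in $Q$. The bound on $|D_{ij}|$ says that
the $2\times2$ matrix with diagonal entries $6\tau\Gamma_{ii}$,
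$6\tau\Gamma_{jj}$ and off-diagonal entry $D_{ij}$ is positive semidefinite. So
(\ref{sdp}) is a semidefinite program in $(Q,D)$.

Rescale $Y$ so that $\eps=1$, and put $N=2+\|Y\|^2$. The feasible set lies in the
Frobenius ball of radius $\sqrt n+6pN$ around the origin. It contains the ball
of radius $\tau/(2N)$ around $(I/N,0)$, because on that ball
$0\preceq Q\preceq I$, $I\preceq\Gamma\preceq3I$ and $\|D\|\le\tau$. Given these
balls, the ellipsoid method \cite{gls} finds a feasible point within $1/n$ of
the optimum. Its cost is polynomial in the dimension and in the logarithms of
the radii and the accuracy.\hfill$\Box$

\subsection{Proof of Theorem \ref{theo:cor}}

We show that a subspace of small dimension captures little of most vectors in a
diffuse family, and that the filter discards about $2r$ dimensions at most. The
clean and the filtered data are then two diffuse families that agree up to
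$O(r)$ dimensions. This forces most of their correlations to agree.

\subsubsection{Analysis of diffuse families}

Put $z_j=X_j/|X_j|$, $Z=(z_1,\ldots,z_p)$ and $\eps_j=\eps/|X_j|^2$.

\begin{Lemma}\label{lem:conc}
Assume (B1) and $\tau\le1/2$. With probability at least $1-1/n$,
\begin{equation}\label{event}
|z_i^Tz_j-R_{ij}|\le\tau\quad\mbox{and}\quad|X_j|^2\ge n\Sigma_{jj}/2
\quad\mbox{for all }i,j .
\end{equation}
On this event $Z^TZ$ is $(\kappa,\tau)$-diffuse, and $\eps_j\le2/n\le\tau$.
\end{Lemma}
Proof: For (\ref{event}) we may assume unit variances. By \cite[Lemma 1]{lm},
$|\chi^2_n/n-1|\le2\sqrt{u/n}+2u/n$ with probability at least $1-2e^{-u}$. For
$u=3\log(np)$ the right side is at most $\tau/2$. We apply this to the $p^2$
vectors $X_j$ and $X_i\pm X_j$, $i<j$. The total failure probability is at most
$2p^2(np)^{-3}\le1/n$. By polarization, $s_{ij}=X_i^TX_j/n$ then satisfies
$|s_{ij}-R_{ij}|\le\tau/2$ for all $i,j$. Also,
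\[
|z_i^Tz_j-s_{ij}|=|z_i^Tz_j|\,\big|1-\sqrt{s_{ii}s_{jj}}\big|\le\tau/2 .
\]
This gives (\ref{event}). Diffuseness follows with
$D=Z^TZ-R$.\hfill$\Box$

\begin{Lemma}\label{lem:kyfan}
Let $a_1,\ldots,a_p$ be unit vectors whose Gram matrix $\Gamma$ is
$(\kappa',\tau')$-diffuse. Let $0\preceq W\preceq I$ and $\tr W\le s$. Then, for
every $T\subseteq V$,
\[
\sum_{j\in T}a_j^TWa_j\le\kappa's+\tau'|T|\sqrt s .
\]
\end{Lemma}
Proof: The matrix with columns $a_j$, $j\in T$, has a polar decomposition
$O\Gamma_T^{1/2}$ with $\|O\|\le1$, where $\Gamma_T$ is the principal submatrix
on $T$. The sum equals $\tr(W'\Gamma_T)$ with $W'=O^TWO$. Here
$0\preceq W'\preceq I$ and $\tr W'\le s$, hence $\|W'\|_F^2\le s$. Therefore
\[
\tr(W'\Gamma_T)\le\kappa'\tr W'+\|W'\|_F\|D_T\|_F
\le\kappa's+\sqrt s\,\tau'|T| .
\]
\hfill$\Box$

\subsubsection{Existence of a good filter}

Let $U$ be the column space of $Y-X$, and let $P$ be the orthogonal projection
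onto $U^\perp$. The obvious candidate $Q=P$ need not be feasible. Since $U$ may
depend on $X$, some of the vectors $Pz_k$ can be very short and almost parallel.
Projecting these out as well may shorten further columns, and so on. We shrink
the short columns gradually instead, and cap their leverage scores. A related
reweighting appears in \cite{cohen}.

\begin{Lemma}\label{lem:feas}
Assume that $Z^TZ$ is $(\kappa,\tau)$-diffuse, $\dim U\le r$ and
$\tau\sqrt{2r}\le1/4$. Then (\ref{sdp}) has a feasible point $Q$ with
$\tr(I-Q)\le2r$.
\end{Lemma}
Proof: We construct $Q$ so that it vanishes on $U$. Then $Y^TQY=X^TQX$, and by
rescaling it suffices to show that $Z^TQZ+\diag(\eps_j)$ is
$(27\kappa,6\tau)$-diffuse. For $r=0$ the choice $Q=I$ works, so let $r\ge1$. For
$t\in[0,\infty)^p$ define
\[
A(t)=\sum_kt_kPz_kz_k^TP,\qquad Q(t)=P(I+A(t))^{-1}P,\qquad
g_k(t)=z_k^TQ(t)z_k .
\]
We have $0\preceq Q(t)\preceq P$. Each $g_k$ is continuous and non-increasing in
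every coordinate of $t$. Since $P-Q(t)=A(t)Q(t)$,
\begin{equation}\label{trace}
\tr(I-Q(t))=\dim U+\sum_kt_kg_k(t).
\end{equation}
Put $t_{\max}=p/\min_j\eps_j$. Let $\mathcal T$ be the set of all
$t\in[0,t_{\max}]^p$ such that
\begin{enumerate}
\item[(i)] $t_kg_k(t)\le1/(9\kappa)$ for all $k$;
\item[(ii)] for every $k$, $t_k=0$ or $g_k(t)\le1/2$;
\item[(iii)] $\sum_kt_kg_k(t)\le r$.
\end{enumerate}
This set is compact and contains $0$.

Inequality (iii) is strict everywhere on $\mathcal T$. Indeed, for
$t\in\mathcal T$ we have $\tr(I-Q(t))\le2r$ by (\ref{trace}). Apply Lemma
\ref{lem:kyfan} to the $z_k$, with $W=I-Q(t)$ and $T=\{k:t_k>0\}$. By (ii),
\[
|T|/2\le2\kappa r+\tau|T|\sqrt{2r}\le2\kappa r+|T|/4 .
\]
So $|T|\le8\kappa r$, and (i) gives $\sum_kt_kg_k(t)\le8r/9$.

Now let $t$ maximize $\sum_kt_k$ over $\mathcal T$, and write $Q$, $A$ and $g_k$
for the values at $t$. Every index $k$ satisfies at least one of
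\[
g_k\ge1/2,\qquad t_kg_k=1/(9\kappa),\qquad t_k=t_{\max}.
\]
Otherwise we could increase $t_k$ slightly. Conditions (i) and (ii) would persist
for the other indices by monotonicity and for $k$ by continuity, and (iii) would
persist because it is strict. Partition $V$ into $V_1,V_2,V_3$ according to the
first of the three alternatives that holds. Let $H=Z^TQZ$, with diagonal blocks
$H_1,H_2,H_3$.

On $V_1$ we use $Q\preceq I$ and the diffuseness of $Z^TZ$. They give
\[
H_1\preceq\kappa I+D_1\preceq2\kappa\diag(H_1)+D_1,\qquad
|(D_1)_{ij}|\le\tau\le2\tau\sqrt{g_ig_j}.
\]
On $V_2$, the unit vectors $u_k=Q^{1/2}z_k/\sqrt{g_k}$ satisfy
\[
\sum_{k\in V_2}u_ku_k^T=9\kappa\sum_{k\in V_2}t_kQ^{1/2}z_kz_k^TQ^{1/2}
\preceq9\kappa\,Q^{1/2}AQ^{1/2}\preceq9\kappa I .
\]
So their Gram matrix has norm at most $9\kappa$, that is,
$H_2\preceq9\kappa\diag(H_2)$. On $V_3$, condition (i) gives
$g_k\le1/t_{\max}$, so $\|H_3\|\le\tr H_3\le\min_j\eps_j$.

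Since $H$ is positive semidefinite, $H\preceq3(H_1\oplus H_2\oplus H_3)$.
Altogether,
\[
H+\diag(\eps_j)\preceq27\kappa\diag(H)+4\diag(\eps_j)+3(D_1\oplus0\oplus0).
\]
As $4\le27\kappa$, the left side is $(27\kappa,6\tau)$-diffuse.\hfill$\Box$

\subsubsection{Comparison of clean and filtered correlations}

We may assume $70\tau\sqrt{r+1}\le1$, and we work on the event (\ref{event}).
Write $Q=\hat Q$ and $\Gamma=\Gamma(Q)$. By Lemma \ref{lem:feas},
$\tr(I-Q)\le2r+1/n$. The matrix $\hat R$ is $(27\kappa,6\tau)$-diffuse. It is the
Gram matrix of the unit vectors
\[
a_j=\big(Q^{1/2}Y_j,\ \sqrt\eps\,e_j\big)\big/\sqrt{\Gamma_{jj}}
\ \in\R^n\times\R^p,
\]
where $e_j$ is the $j$th coordinate vector. Let $\Pi$ be the orthogonal
projection of $\R^n$ onto $Q^{1/2}U$, extended by zero on $\R^p$ when applied to
$a_j$. Put
\[
W=I-Q^{1/2}(I-\Pi)Q^{1/2},\qquad\alpha_j=|\Pi a_j|^2,\qquad
\beta_j=z_j^TWz_j .
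\]
Then $\tr\Pi\le r$, $0\preceq W\preceq I$ and $\tr W\le3r+1/n$.

Because $(I-\Pi)Q^{1/2}$ vanishes on $U$, the vector $a_j-\Pi a_j$ is a positive
multiple of the non-zero vector
\[
v_j=\big((I-\Pi)Q^{1/2}z_j,\ \sqrt{\eps_j}\,e_j\big),\qquad
|v_j|^2=1-\beta_j+\eps_j .
\]
Fix $i\ne j$, and let $\theta$ be the cosine of the angle between $v_i$ and
$v_j$. Then
\begin{align*}
\hat R_{ij}&=\theta\sqrt{(1-\alpha_i)(1-\alpha_j)}+(\Pi a_i)^T(\Pi a_j),\\
z_i^Tz_j&=\theta\sqrt{(1-\beta_i+\eps_i)(1-\beta_j+\eps_j)}+z_i^TWz_j .
\end{align*}
The first square root is within $\alpha_i+\alpha_j$ of one, and the second is
within $\beta_i+\beta_j+\tau$ of one. By the Cauchy--Schwarz inequality, the last
terms are at most $\alpha_i+\alpha_j$ and $\beta_i+\beta_j$ in absolute value.
With (\ref{event}) we obtain
\begin{equation}\label{pair}
|\hat R_{ij}-R_{ij}|\le\omega_i+\omega_j,\qquad
\omega_j=2\alpha_j+2\beta_j+\tau .
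\end{equation}

If $r\ge1$, apply Lemma \ref{lem:kyfan} to the $a_j$ with $\Pi$ and $s=r$, and to
the $z_j$ with $W$ and $s=4r$. For every $T$ this gives
\[
\sum_{j\in T}\omega_j\le62\kappa r+\tau|T|(16\sqrt r+1)
\le62\kappa r+17\tau|T|\sqrt{r+1}.
\]
If $r=0$, then $\alpha_j=0$ and $\beta_j\le1/n\le\tau$, so the last bound holds
too. Take $T=E=\{j:\omega_j>\delta/2\}$. Since
$17\tau\sqrt{r+1}\le\delta/4$, we get $|E|\delta/4\le62\kappa r$. Outside $E$,
(\ref{pair}) bounds the error by $\delta$.\hfill$\Box$

\subsection{Proof of Theorem \ref{theo:skel}}

Put $\delta=\nu c/(8(q+1))$. As $\nu\le1$, we have $\delta\le c/8$. For $C$ large
enough, (\ref{size}) implies $\delta\ge70\tau\sqrt{r+1}$. Fix a set $E$ as in
(\ref{goal}). The rest of the proof is deterministic.

\subsubsection{Analysis of partial correlations}

\begin{Lemma}\label{lem:pcor}
If $|S|\le q$ and $T=S\cup\{i,j\}$ is disjoint from $E$, then $\hat R_T$ is
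positive definite and $|\hat\rho_{i,j|S}-\rho_{i,j|S}|\le c/4$.
\end{Lemma}
Proof: The matrix $\hat R_T-R_T$ has zero diagonal, so its norm is at most
$(q+1)\delta=\nu c/8$. By (B3),
\[
(1-c/8)R_T\preceq\hat R_T\preceq(1+c/8)R_T .
\]
Schur complements are monotone and homogeneous. So the same inequalities hold
for the $2\times2$ conditional covariance matrices $J$ and $\hat J$ of $i,j$
given $S$. Rescale both by the diagonal matrix that gives $J$ unit diagonal. Then
every entry of $\hat J-J$ is at most $c/8$ in absolute value, and
$J_{12}=\rho_{i,j|S}$. Finally,
\[
|\hat\rho_{i,j|S}-\hat J_{12}|
=|\hat\rho_{i,j|S}|\,\big|1-(\hat J_{11}\hat J_{22})^{1/2}\big|\le c/8 .
\]
\hfill$\Box$

\subsubsection{Analysis of the filtered PC-algorithm}

\begin{Lemma}\label{lem:prune}
The set $F$ of nodes whose load reaches $1$ in step 2 satisfies $|F|\le8|E|$.
\end{Lemma}
Proof: If $i,j\notin E$ are joined in step 1, then $|R_{ij}|>3c/8$. Since
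$R^2\preceq\kappa R$, we have $\sum_jR_{ij}^2\le\kappa$. So a node outside $E$
has at most $\Delta$ neighbors outside $E$.

Each round of step 2 distributes load $2$ in total, and at least $1/2$ of it goes
to $E$. This is clear if $v\in E$. Otherwise more than half of the neighbors of
$v$ are in $E$. A node receives at most $1$ per round, and nothing once its load
has reached $1$. Hence the total load of $E$ is at most $2|E|$, and there are at
most $4|E|$ rounds. The total load of all nodes is thus at most
$8|E|$.\hfill$\Box$

\medskip
After step 2 all degrees are at most $2\Delta$. Let $E_1$ consist of $E$, $F$ and
the neighbors of $E$ at that time. Let $E^*$ consist of $E_1$ and the neighbors
of $E_1$ in $G$. Since $\Delta\ge8$,
\[
|E^*|\le(q+1)(9+2\Delta)|E|\le4(q+1)\Delta\cdot250\kappa r/\delta ,
\]
which is the asserted bound. For a pair outside $E_1$, every conditioning set
used by the algorithm is disjoint from $E$. So Lemma \ref{lem:pcor} applies to
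all tests of such a pair.

Let $i,j\notin E_1$ be adjacent in $G$. By (B4), every test of this pair gives
$|\hat\rho_{i,j|S}|\ge3c/4$. The edge is not pruned either, as $i,j\notin F$. It
is therefore present throughout steps 1 to 3.

Let $i,j\notin E^*$ be non-adjacent in $G$. We may assume that $j$ is not a
descendant of $i$. By the Markov property, $\rho_{i,j|pa(i)}=0$. The node $i$ and
its parents lie outside $E_1$, so the parents remain neighbors of $i$ throughout.
If the pair has not been separated earlier, it is tested at level
$|pa(i)|\le q$ with $S=pa(i)$, where level $0$ means step 1. This test gives
$|\hat\rho_{i,j|S}|\le c/4$, so the edge is absent from the output.

Thus the skeleton is correct outside $E^*$. Every false or missing edge meets
$E^*$, and a node meets at most $2\Delta$ false and $q$ missing edges.

Finally, let $i,k,j\notin E^*$ be unshielded. As $i,j\notin F$, this pair was
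separated by a test, and the recorded set $S$ satisfies
$|\rho_{i,j|S}|\le3c/4<c$. By (B5), $k\notin S$ if the triple is a v-structure,
and $k\in S$ otherwise.\hfill$\Box$

\subsection{Proof of Corollary \ref{coro}}

Faithfulness and the lower bound $c_n$ imply (B4) and (B5). Conditioning on one
more variable multiplies a conditional variance by at least $1-M^2$. So for
$|T|\le q+2$, the diagonal entries of $R_T^{-1}$ are at most $(1-M^2)^{-q-1}$.
Bounding $\|R_T^{-1}\|$ by the trace shows that (B3) holds with the constant
$\nu=(1-M^2)^{q+1}/(q+2)$. In both cases $(r_n+1)c_n^{-2}\log(np)=o(n)$, and
Theorem \ref{theo:skel} applies.\hfill$\Box$

\subsection{Proof of Theorem \ref{theo:lower}}

Choose $r$ disjoint blocks of $m$ nodes, and let $0<\rho<1$. Let the rows of $Y$
be i.i.d.\ centered Gaussian with equal variances, with correlation $\rho$ within
blocks and $0$ otherwise. This law has two explanations. In the first, $X=Y$. In
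the second, $X$ has independent columns and one hidden variable is added to each
block. We take the common variance so large that both satisfy
$\Sigma_{jj}\ge\eps$.

For (a), take $\rho=3\delta$ and $m=1+\lfloor(\kappa-1)/(3\delta)\rfloor$. Then
$rm\le p$, $1+(m-1)\rho\le\kappa$ and $m-1\ge\kappa/(12\delta)$. For (b), take
$\rho=1/2$ and $m=2$. In each case both explanations satisfy the stated
assumptions, and no estimate for a pair within a block is acceptable under both.
So two exceptional sets, one for each explanation, together contain at least
$m-1$ nodes of every block. Hence, under one of the explanations, the smallest
exceptional set has at least $r(m-1)/2$ elements with probability at least
$1/2$.\hfill$\Box$

\subsection{Proof of Proposition \ref{prop:search}}

We may assume $\tau\le1/4$. Call an $n\times p$ matrix admissible if its columns
are non-zero and, after normalization to unit vectors $a_j$, satisfy
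\[
\sum_{j\in T}|\Pi a_j|^2\le12\kappa r+\eta|T|
\]
for all $T\subseteq V$ and all orthogonal projections $\Pi$ of rank at most $2r$.
The estimator searches for an admissible $X'$ with $\rank(Y-X')\le r$. It returns
the Gram matrix of the normalized columns of $X'$, or $I$ if there is no such
matrix.

We first show that $X$ is admissible with high probability. For this we may
assume unit variances. The columns in $T$ have the law of $\Xi R_T^{1/2}$, where
$\Xi$ is an $n\times|T|$ standard Gaussian matrix. The function
$\phi_T=\sup_\Pi\|\Pi\,\Xi R_T^{1/2}\|_F$ is $\sqrt\kappa$-Lipschitz in $\Xi$,
and it is at most $\sqrt{2r}\,\|\Xi R_T^{1/2}\|$. Gordon's inequality states that
$\EE\|\Xi A\|\le\sqrt n\,\|A\|+\|A\|_F$. An $s$-Lipschitz function of $\Xi$
exceeds its mean by $su$ with probability at most $e^{-u^2/2}$. For both facts
see \cite[Section 10]{hmt}. Hence
\[
\phi_T\le\sqrt{2r\kappa n}+\sqrt{2r|T|}+\sqrt{6\kappa|T|\log(np)}
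\]
except with probability $(np)^{-3|T|}$. These probabilities sum to at most $1/n$
over non-empty $T$. We square the bound and use $|X_j|^2\ge n/2$. It follows that,
with probability at least $1-2/n$, (\ref{event}) holds and $X$ is admissible.

On this event $X'$ exists. Let $a_j$ be its normalized columns, and let $\Pi$
project onto the column space of $X-X'$, which has dimension at most $2r$. Put
$\alpha_j=|\Pi a_j|^2$ and $\beta_j=|\Pi z_j|^2$. The vectors $(I-\Pi)a_j$ and
$(I-\Pi)z_j$ are positive multiples of each other. If they are non-zero for both
$i$ and $j$, then (\ref{pair}) follows as before. Otherwise it holds trivially,
since its right side exceeds $2$. Admissibility gives
$\sum_{j\in T}\omega_j\le48\kappa r+(4\eta+\tau)|T|$. So the set
$E=\{j:\omega_j>\delta/2\}$ has at most $192\kappa r/\delta$
elements.\hfill$\Box$

\subsection{Proof of Theorem \ref{theo:degree}}

Group the nodes into $p/2$ fixed pairs. Choose one unit vector $u_a\in\R^r$ for
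each pair $a$, such that
\[
(u_a^Tu_{a'})^2\le4\log(p)/r\qquad\mbox{for }a\ne a' .
\]
Independent normalized sign vectors have this property with positive
probability, by Hoeffding's inequality and a union bound.

Declare each pair active with probability $\pi=p^{-1/2-\gamma}$, independently.
Put $\theta=c/(1+c)\le1/3$. In the clean distribution, different pairs are
independent. An inactive pair is standard Gaussian. An active pair has variances
$1-\theta$ and covariance $-\theta$, hence correlation $-c$, and it is an edge of
$G$. In row $t$ we add $\sqrt\theta\,u_a^Th_t$ to both variables of every active
pair $a$, where the $h_t$ are i.i.d.\ $\mathcal N(0,I_r)$ and independent of $X$.
This defines $P_1$, and (B1)--(B5) hold for every active set.

Let $A$ be a set of $m\le K$ pairs, all of them active. Their $2m$ observed
variables have covariance $I+\Psi_A$, whichever other pairs are active. The
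matrix $\Psi_A$ vanishes within pairs and has entries $\theta u_a^Tu_{a'}$
between pairs. By the conditions on $K$,
\[
\|\Psi_A\|_F^2\le\frac{16m^2c^2\log p}{r}\le\frac{\gamma m\log p}{n}\le\frac12 .
\]
Let $\mathcal L_A$ be the density of these $2m$ columns with respect to their law
under $P_0$. A Gaussian integral, together with $-\log(1-x)\le2x$ on $[0,1/2]$,
gives
\[
\EE_{P_0}\mathcal L_A^2=\det(I-\Psi_A^2)^{-n/2}
\le\exp\big(n\|\Psi_A\|_F^2\big)\le p^{\gamma m}.
\]

Under $P_0$ the pairs are independent. So $f$ has an orthogonal Hoeffding
decomposition $f=\sum_{|A|\le K}f_A$, see \cite{es}. Here $f_A$ depends only on
the pairs in $A$, and it integrates to zero over each of them. Given that the
active set is $S$, the mean of $f_A$ is $\EE_{P_0}[f_A\mathcal L_{A\cap S}]$,
which vanishes unless $A\subseteq S$. Therefore
\[
\EE_{P_1}f-\EE_{P_0}f
=\sum_{1\le|A|\le K}\pi^{|A|}\,\EE_{P_0}[f_A\mathcal L_A].
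\]
By the Cauchy--Schwarz inequality, the square of this sum is at most
$\Var_{P_0}(f)$ times
\[
\sum_{m=1}^K\frac{p^m}{m!}\,\pi^{2m}p^{\gamma m}
\le\exp(p^{-\gamma})-1\le2p^{-\gamma}.
\]
\hfill$\Box$

\end{document}
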